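# A Short Proof of the Privacy-Robustness-Utility Trilemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Allouah, Guerraoui, Gupta, Pinot and Stephan (2023) proved a three-term lower bound on the error of distributed learning that is both differentially private and robust to adversarial workers. Their proof relies on the advanced composition theorem and on the Steinke–Ullman lower bound for one-way marginals. We give a short, self-contained proof that uses neither. Its main tool is a truncation step that turns an approximately private interactive worker into one with a bounded likelihood ratio. The proof covers fully interactive algorithms, loses no logarithmic factor, and needs weaker hypotheses. We also give a short upper bound, which clarifies how the trade-off depends on the radius of the data.

## 1 Introduction

In distributed learning, $n$ workers each hold $m$ data points, and a server queries them to fit a model in $\mathbb R^d$. Two kinds of distrust limit the accuracy of this model.

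**Privacy.** A worker may distrust the server. It then requires its whole conversation with the server to satisfy $(\varepsilon,\delta)$-*differential privacy* (DP).

**Robustness.** The server may distrust the workers. It must then fit the honest data, of heterogeneity $G$, while up to $f$ unidentified workers send arbitrary messages.

**Both requirements together.** The main theorem of Allouah et al. (2023, Theorem 3.1) states that meeting both requirements forces an error of order at least

$$\frac{d}{\varepsilon^2nm^2}+\frac fn\cdot\frac1{\varepsilon^2m^2}+\frac fn\cdot G^2, \tag{1}$$

up to logarithmic factors. This paper gives a simpler proof of that theorem.

### 1.1 Contributions

**Main result.** We prove (1) with an absolute constant, starting from the definitions. The only outside facts used are elementary inequalities and Laplace's rule of succession. The lower bound on $\delta$ in the original statement disappears, and the conditions on $\varepsilon$, $\delta$ and the error are relaxed. We also require accuracy only on bounded data, which makes the hypotheses satisfiable (see Section 3).

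**Independent contributions.** We track the radius of the data in each term, and show that noisy gradient descent matches the resulting bounds up to logarithms. For data of a fixed radius, the coupled term turns out to be quadratic in $f/n$.

### 1.2 Overview of Proof Techniques

**Lower bound.** Consider how a worker behaves on two nearby datasets. Two truncations force the second behavior to lie within a constant factor of the first, at a small cost in total variation (Lemma A.2). Both privacy terms follow from this.

- Bounded likelihood ratios give a $\chi^2$-divergence of order $n\varepsilon^2$. A fingerprinting identity and Cauchy–Schwarz then give the first term.
- A ratio bounded from below makes the second behavior a mixture of the first and a rare deviation. Adversarial workers can play the deviation, which gives the second term.

The third term is a standard two-point argument. In the original proof, composition loses a logarithm that must be recovered from the sharp centralized lower bound. Here no logarithm arises.

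**Upper bound.** We use full-batch gradient descent with geometrically decreasing noise. The server averages a set of $n-f$ messages whose mean is least sensitive to the removal of $f$ of them.

### 1.3 Prior Work

We keep from Allouah et al. (2023) the division into three cases and the idea of giving every worker the same dataset. We know of no later proof of their theorem. Related privacy lower bounds have been obtained by composition (Lowy & Razaviyayn, 2023) and by the van Trees inequality (Cai et al., 2024; Auddy et al., 2026). Ng et al. (2026) study univariate means with contamination before privatization. Xiang et al. (2026) treat a trusted server, again through Steinke & Ullman (2016).

Fingerprinting lower bounds for DP originate with Bun et al. (2014). We use the correlation argument of Dwork et al. (2015) and Bun et al. (2017). Identity (8) is the uniform-prior case of Lemma 10 of Steinke & Ullman (2017), and padding with dummy points appears in Bassily et al. (2014). Case II is the argument of Karimireddy et al. (2022). Case III adapts the non-interactive manipulation attack of Cheu et al. (2021).

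It is classical that approximately indistinguishable distributions are close to purely indistinguishable ones (Dwork & Roth, 2014, Lemma 3.17). The result closest to Lemma A.2 is the exact decomposition of interactive mechanisms by Lyu (2022, Theorem 3); see also Vadhan & Zhang (2023). Such results are what justifies advanced composition when the server interleaves its queries. Our simplification is that an approximate decomposition, valid only against the given server, is enough and can be written down directly.

The upper bound combines resilience (Steinhardt et al., 2018) with a decreasing noise schedule (Hong et al., 2022).

### 1.4 Paper Outline

Section 2 fixes the model. Sections 3 and 4 state the lower and upper bounds, and Section 5 concludes. Appendix A contains the complete proof of the lower bound. Appendix B, which is independent of it, proves the upper bound.

## 2 Problem Statement

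Worker $i$ holds a dataset $\mathcal D_i\in\mathcal X^m$ and has loss $\mathcal L_i(\theta)=\frac1m\sum_{x\in\mathcal D_i}\ell(\theta;x)$. The server queries the workers adaptively, in any order and for any finite number of rounds, and then outputs $\hat\theta\in\mathbb R^d$. Workers may keep state. They use independent private randomness and talk only to the server.

We write $B_R$ for the closed Euclidean ball of radius $R>0$ about the origin, $u_+=\max\{u,0\}$, and $\mathrm{TV}$ for total variation distance.

### 2.1 Robustness

Throughout, $0\le f<n/2$. For a set $\mathcal H$ of $n-f$ honest workers, let $\mathcal L_{\mathcal H}=\frac1{n-f}\sum_{i\in\mathcal H}\mathcal L_i$.

**Definition 2.1.** An algorithm is *$(f,\varrho)$-robust* if $\mathbb E[\mathcal L_{\mathcal H}(\hat\theta)-\inf\mathcal L_{\mathcal H}]\le\varrho$ for every $\mathcal H$, all honest datasets satisfying Assumption 2.3, and every behavior of the other workers.

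### 2.2 Differential Privacy

**Definition 2.2.** Let $Z_i$ be the transcript between the server and worker $i$. An algorithm is *$(\varepsilon,\delta)$-DP* if

$$\mathbb P_{\mathcal D_i}(Z_i\in E)\le e^\varepsilon\,\mathbb P_{\mathcal D_i'}(Z_i\in E)+\delta$$

for every $i$, every event $E$, and all $\mathcal D_i,\mathcal D_i'$ differing in one point, the other datasets being fixed.

If the datasets differ in at most $k$ points, iterating gives the same inequality with $e^{k\varepsilon}$ and $\delta_k:=\delta\sum_{j=0}^{k-1}e^{j\varepsilon}$. This is *group privacy*.

### 2.3 Assumptions

**Assumption 2.3 (Bounded heterogeneity).** For all $\theta$, $\ \frac1{n-f}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|^2\le G^2$.

The lower bounds use $\ell(\theta;x)=\|\theta-x\|^2$. Let $\bar x_i$ be the mean of $\mathcal D_i$, and let $\bar x_{\mathcal H}$ be the mean of the honest data. The excess loss is then $\|\hat\theta-\bar x_{\mathcal H}\|^2$, and Assumption 2.3 reads $\frac4{n-f}\sum_{i\in\mathcal H}\|\bar x_i-\bar x_{\mathcal H}\|^2\le G^2$.

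In the lower bounds, the parameters $\varepsilon>0$ and $\delta\ge0$ satisfy

$$n\varepsilon^2\le\tfrac1{16},\qquad nm\delta\le\tfrac18. \tag{2}$$

## 3 Lower Bound

**Theorem 3.1.** *Assume (2) and $G\ge1$. Let $B_R\subseteq\mathcal X\subseteq\mathbb R^d$, where $R^2=\max\{1,\frac{nG^2}{16f}\}$ if $f\ge1$, and $R=1$ if $f=0$. If an $(\varepsilon,\delta)$-DP algorithm is $(f,\varrho)$-robust with $\varrho\le1/100$, then*

$$\varrho=\Omega\left(\frac{d}{\varepsilon^2nm^2}+\frac fn\cdot\frac1{\varepsilon^2m^2}+\frac fn\cdot G^2\right),$$

*with an absolute implied constant.*

**Comparison with prior work.** The original theorem takes $\mathcal X=\mathbb R^d$, $n\ge3$ and $G\ge1$. It assumes, for some $\gamma\in(0,1)$, that

$$\varepsilon\le\frac1{4\sqrt{2n\ln(m+1)}},\qquad 2^{-m^{1-\gamma}}\le n\delta\le\frac1{8m^{1+\gamma}},\qquad \varrho\le\frac{f+1}{100(n-f)}.$$

These conditions imply ours, since $2\ln2>1$, $m^{1+\gamma}\ge m$ and $f+1\le n-f$. Theorem 3.1 therefore contains the original theorem.

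**Discussion on assumptions.** Read literally, the original hypotheses cannot be met, for two reasons.

- When $f\ge1$, the heterogeneity bound $\varrho\ge\frac{fG^2}{16(n-f)}$ already exceeds the allowed error $\frac{f+1}{100(n-f)}$.
- No private algorithm has finite error on all of $\mathbb R^d$, as one sees by letting $R\to\infty$ in Proposition 3.1. Sharma et al. (2026) note the same obstruction in the central model.

Our proof uses neither fact. By Section 4, the hypotheses of Theorem 3.1 can be met when $fG^2/n$ is small and $m$ is large. Our radius $R$ is at most the largest norm in the original hard instances, and Section 4 shows that it cannot be replaced by $1$.

The theorem follows from three propositions. Each holds for **any** $R>0$, $G\ge0$ and $\mathcal X\supseteq B_R$.

### 3.1 Case I: Non-adversarial Setting

**Proposition 3.1.** *Under (2), every $(\varepsilon,\delta)$-DP and $(f,\varrho)$-robust algorithm satisfies*

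$$\varrho>\frac{R^2}{100}\min\left\{1,\frac d{64\,\varepsilon^2nm^2}\right\}.$$

*Sketch of proof.* All workers hold the same $k\approx\sqrt{d/n}/\varepsilon$ random sign vectors, scaled and padded with zeros. An accurate estimate has total correlation above $0.55d$ with these vectors, while privacy keeps it below $0.55d$. The full proof is in Appendix A.2.

### 3.2 Case II: No Privacy

**Proposition 3.2.** *If $f\ge1$, every $(f,\varrho)$-robust algorithm satisfies*

$$\varrho\ge\min\left\{\frac{fG^2}{16n},\frac{f^2R^2}{4n^2}\right\}.$$

The proof is in Appendix A.3.

### 3.3 Case III: Adversarial Setting

**Proposition 3.3.** *Under (2), every $(\varepsilon,\delta)$-DP and $(f,\varrho)$-robust algorithm satisfies*

$$\varrho>\frac{R^2}{100}\min\left\{1,\frac{f^2}{64\,\varepsilon^2n^2m^2}\right\}.$$

*Sketch of proof.* Changing $k$ points at every worker looks almost the same as corrupting a random fraction $k\varepsilon$ of the workers. The adversary can afford this for $k\approx f/(n\varepsilon)$. The full proof is in Appendix A.4.

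## 4 Tight Upper Bound

### 4.1 Robust Aggregation

Given $y_1,\dots,y_n\in\mathbb R^d$, let $\bar y_S$ denote their mean over $S$. For $|S|=n-f$, define

$$\phi(S)=\max_{J\subseteq S,\,|J|=f}\Big\|\sum_{i\in J}(y_i-\bar y_S)\Big\|.$$

Set $F(y_1,\dots,y_n)=\bar y_{S^*}$, where $S^*$ minimizes $\phi$. Like the SMEA rule of Allouah et al. (2023), this rule takes exponential time.

### 4.2 Upper Bound

Let $\Theta\subseteq\mathbb R^d$ be closed and convex. Suppose that on $\Theta$ the loss $\mathcal L_{\mathcal H}$ is $L$-smooth and $\mu$-strongly convex, Assumption 2.3 holds, and honest points satisfy $\|\nabla\ell(\theta;x)\|\le C$. Put

$$\lambda=\frac\mu{4L},\qquad \sigma^2=\frac{36C^2\ln(1/\delta)}{\lambda\varepsilon^2m^2},\qquad \sigma_t^2=\sigma^2(1-\lambda/2)^{-(T-1-t)}.$$

Start from any $\theta_0\in\Theta$. In round $t=0,\dots,T-1$, worker $i$ clips its $m$ gradients at $\theta_t$ to norm $C$ and averages them. It adds $\mathcal N(0,\sigma_t^2I_d)$ noise and sends the result $y_i$. The server obtains $\theta_{t+1}$ by projecting $\theta_t-F(y_1,\dots,y_n)/(2L)$ onto $\Theta$.

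**Theorem 4.1.** *Let $\delta\in(0,1)$, $0<\varepsilon\le\ln(1/\delta)$, and $n\ge(2+\eta)f$ with $\eta>0$. This algorithm is $(\varepsilon,\delta)$-DP. Its error $\Gamma_t=\mathcal L_{\mathcal H}(\theta_t)-\min_\Theta\mathcal L_{\mathcal H}$ satisfies*

$$\mathbb E\,\Gamma_T\le(1-\lambda)^T\Gamma_0+O_\eta\left(\frac{LC^2\ln(1/\delta)}{\mu^2\varepsilon^2m^2}\Big(\frac dn+\frac{f^2}{n^2}\ln\frac{en}f\Big)+\frac1\mu\min\Big\{\frac{fG^2}n,\frac{f^2C^2}{n^2}\Big\}\right),$$

*where the terms containing $f$ are zero if $f=0$.*

Since $\frac fn\ln\frac{en}f\le1$, this recovers the rate in Corollary 5.1 of Allouah et al. (2023) with a different algorithm. We do not reanalyze their mini-batch method.

**Tightness.** For the quadratic loss on $\mathcal X=B_R$, take $\Theta=B_R$, $L=\mu=2$ and $C=4R$. The constant output $0$ also has error at most $R^2$. Hence, for $n\ge(2+\eta)f$, Propositions 3.1–3.3 together are tight up to the logarithmic factors in Theorem 4.1.

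The radius cannot be ignored. Take $d=R=G=1$, $m=n$, $f=\lfloor\sqrt n\rfloor$, $\varepsilon=n^{-2/3}$ and $\delta=n^{-3}$. Then error $O(1/n)$ is achievable, whereas (1) has order $1/\sqrt n$.

## 5 Conclusions and Future Work

One truncation lemma reduces the trilemma to a correlation identity and two two-point arguments. This paper leaves open the logarithmic gaps between the bounds, and whether an efficient aggregation rule can attain the rate of Theorem 4.1.

## References

- Allouah, Y., Guerraoui, R., Gupta, N., Pinot, R., and Stephan, J. On the privacy-robustness-utility trilemma in distributed learning. *ICML*, 2023. arXiv:2302.04787.
- Auddy, A., Peng, X., and Paul, S. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656, 2026.
- Bassily, R., Smith, A., and Thakurta, A. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.
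- Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- Bun, M., Steinke, T., and Ullman, J. Make up your mind: The price of online queries in differential privacy. *SODA*, 2017.
- Cai, T. T., Chakraborty, A., and Vuursteen, L. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint, 2024.
- Cheu, A., Smith, A., and Ullman, J. Manipulation attacks in local differential privacy. *IEEE S&P*, 2021.
- Dwork, C. and Roth, A. *The Algorithmic Foundations of Differential Privacy*. 2014.
- Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. Robust traceability from trace amounts. *FOCS*, 2015.
- Hong, J., Wang, Z., and Zhou, J. Dynamic privacy budget allocation improves data efficiency of differentially private gradient descent. *FAccT*, 2022.
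- Karimireddy, S. P., He, L., and Jaggi, M. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.
- Lowy, A. and Razaviyayn, M. Private federated learning without a trusted server: Optimal algorithms for convex losses. *ICLR*, 2023.
- Lyu, X. Composition theorems for interactive differential privacy. *NeurIPS*, 2022.
- Mironov, I. Rényi differential privacy. *CSF*, 2017.
- Ng, J. K. C., Berrett, T. B., and Yu, Y. Federated differential privacy with batch contamination. arXiv:2611.23551, 2026.
- Sharma, A., Parewa, K., and Kumar, S. Machine-checked lower bounds for private and Byzantine-robust aggregation. arXiv:2612.45690, 2026.
- Steinhardt, J., Charikar, M., and Valiant, G. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
- Steinke, T. and Ullman, J. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.
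- Steinke, T. and Ullman, J. Tight lower bounds for differentially private selection. *FOCS*, 2017. arXiv:1704.03024.
- Vadhan, S. and Zhang, W. Concurrent composition theorems for differential privacy. *STOC*, 2023.
- von Stengel, B. Efficient computation of behavior strategies. *Games and Economic Behavior*, 1996.
- Xiang, M., Ioannidis, S., Yeh, E., Joe-Wong, C., and Su, L. Optimal Byzantine-resilient federated learning with user-level differential privacy. arXiv:2611.10898, 2026.

## A Lower Bounds

### A.1 From Approximate to Pure Privacy

We describe a worker in sequence form (von Stengel, 1996). A *history* $h$ is a list of queries to the worker and its replies. A *flow* is a real function $u$ on histories such that, for every history $h$ and query $q$,

$$\sum_y u(h,q,y)=u(h),$$

the sum over replies $y$ converging absolutely. Linear combinations of flows are flows.

A *strategy* is a nonnegative flow with $u(\emptyset)=1$. It describes the worker that replies $y$ with probability $u(h,q,y)/u(h)$. Conversely, multiplying a worker's reply probabilities along $h$ gives its strategy.

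Let $z$ be a complete transcript, including the output, and let $z_i$ be the part involving worker $i$. Multiplying the probabilities of successive messages shows that, under strategies $u_1,\dots,u_n$, the probability of $z$ is

$$s(z)\prod_{i=1}^n u_i(z_i), \tag{3}$$

where $s\ge0$ depends only on the server. In particular, **(3) sums to one for any strategies**.

We use discrete notation. For general (standard Borel) messages, read probabilities as densities and sums as integrals. Only two datasets are compared at a time, so the average of a worker's two reply kernels serves as the reference measure.

**Lemma A.1.** *For every flow $u$ with $u(\emptyset)\ge0$, there is a flow $u^\circ$ with $u^\circ(\emptyset)=u(\emptyset)$ and $0\le u^\circ\le u_+$.*

*Proof.* Suppose $u^\circ(h)\in[0,u_+(h)]$ is defined. For each $q$ we have $\sum_yu_+(h,q,y)\ge u_+(h)\ge u^\circ(h)$. Define $u^\circ(h,q,\cdot)$ by scaling $u_+(h,q,\cdot)$ down so that it sums to $u^\circ(h)$. ∎

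**Lemma A.2.** *Consider an $(\varepsilon,\delta)$-DP algorithm and datasets $\mathcal D,\mathcal D'$ differing in at most $k$ points. Let $p_i,p_i'$ be the strategies of worker $i$ on them, and let $P'$ be the transcript law under $p_1',\dots,p_n'$. There are strategies $r_1,\dots,r_n$, with transcript law $Q$, such that*

$$e^{-k\varepsilon}p_i\le r_i\le e^{k\varepsilon}p_i\qquad\text{and}\qquad\mathrm{TV}(P',Q)\le2n\delta_k.$$

*Proof.* Put $a=e^{-k\varepsilon}$ and $b=e^{k\varepsilon}$. Fix $i$ and drop it from the notation. Truncate from below and then from above:

$$v=ap+(p'-ap)^\circ,\qquad r=bp-(bp-v)^\circ.$$

Both flows equal $1$ at $\emptyset$, and Lemma A.1 gives

$$ap\le v\le\max\{ap,p'\},\qquad\min\{v,bp\}\le r\le bp. \tag{4}$$

So both are strategies, and $ap\le r\le bp$.

Let $\Lambda(u)=\sum_zs(z)\,u(z_i)\prod_{l\ne i}p_l'(z_l)$. This positive linear functional equals $1$ on strategies, so $\Lambda((p'-v)_+)=\Lambda((v-p')_+)$. By (4),

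$$\begin{aligned}\Lambda\big((p'-r)_+\big)&\le\Lambda\big((v-p')_+\big)+\Lambda\big((v-r)_+\big)\\&\le\Lambda\big((ap-p')_+\big)+\Lambda\big((p'-bp)_+\big)\le2\delta_k.\end{aligned}$$

The last step is group privacy of $Z_i$ for the events $\{p>bp'\}$ and $\{p'>bp\}$, with the other workers holding $\mathcal D'$.

Finally, replacing $r_i$ by $\min\{r_i,p_i'\}$ and telescoping gives

$$\Big(\prod_ip_i'-\prod_ir_i\Big)_+\le\sum_i(p_i'-r_i)_+\prod_{l\ne i}p_l'.$$

Multiply by $s(z)$ and sum over $z$. ∎

### A.2 Case I: Non-adversarial Setting

*Proof of Proposition 3.1.* All workers will hold the same dataset and follow the protocol, so Assumption 2.3 holds.

**Changing one point.** Let $P,P'$ be the transcript laws for two common datasets differing in at most one point. Apply Lemma A.2 with $k=1$. Expanding $(r_i-e^{-\varepsilon}p_i)(r_i-e^{\varepsilon}p_i)\le0$ gives, with $0/0=0$,

$$r_i^2/p_i\le(2\cosh\varepsilon)\,r_i-p_i.$$

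The right side is a nonnegative flow, so it is $2\cosh\varepsilon-1$ times a strategy. By (3),

$$\chi^2:=\sum_z\frac{Q(z)^2}{P(z)}-1\le(2\cosh\varepsilon-1)^n-1\le e^{n\varepsilon^2}-1\le\tfrac{16}{15}n\varepsilon^2. \tag{5}$$

Here we used $2\cosh\varepsilon-1\le e^{\varepsilon^2}$ (compare power series), and $e^t-1\le t/(1-t)$ at $t=n\varepsilon^2\le1/16$.

For a bounded function $W$ of the transcript, Cauchy–Schwarz gives $\mathbb E_QW-\mathbb E_PW\le(\chi^2\,\mathbb E_PW^2)^{1/2}$. Since $\mathrm{TV}(P',Q)\le2n\delta$,

$$\mathbb E_{P'}W\le\mathbb E_PW+\sqrt{\tfrac{16}{15}n\varepsilon^2\,\mathbb E_PW^2}+4n\delta\|W\|_\infty. \tag{6}$$

**The data.** Let $k=\min\{m,\lfloor\sqrt d/(4\varepsilon\sqrt n)\rfloor\}$, which is at least $1$ by (2). As $\lfloor t\rfloor\ge t/2$ for $t\ge1$, it suffices to prove $\varrho>R^2k^2/(100m^2)$. Suppose otherwise.

Draw $\omega$ uniformly from $[-1,1]^d$. Given $\omega$, draw $x_1,\dots,x_k\in\{\pm1\}^d$ independently, with independent coordinates and mean $\omega$. The common dataset consists of the points $Rx_j/\sqrt d$ and $m-k$ zeros. Let $\bar x=\frac1k\sum_jx_j$, and let $g$ be the projection of $\frac{m\sqrt d}{Rk}\hat\theta$ onto $[-1,1]^d$. Robustness gives

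$$\mathbb E\|g-\bar x\|^2\le d/100. \tag{7}$$

We bound the sum of the correlations $W_j=\langle g,x_j-\omega\rangle$ in two ways.

**Accuracy makes the sum large.** Laplace's rule of succession says that a coin with a uniformly distributed bias, having shown $N$ heads in $k$ tosses, has posterior mean bias $\frac{N+1}{k+2}$. Applied to each coordinate, it gives $\sum_jx_j=(k+2)\,\mathbb E[\omega\mid x_1,\dots,x_k]$. Given the data, $g$ is independent of $\omega$. Hence

$$\sum_j\mathbb EW_j=(k+2)\,\mathbb E\langle g,\omega\rangle-k\,\mathbb E\langle g,\omega\rangle=2\,\mathbb E\langle g,\omega\rangle. \tag{8}$$

Now $\mathbb E\langle\bar x,\omega\rangle=\mathbb E\|\omega\|^2=d/3$. By (7) and Cauchy–Schwarz,

$$\sum_j\mathbb EW_j\ge2\Big(\frac d3-\frac d{\sqrt{300}}\Big)>0.55\,d.$$

**Privacy makes the sum small.** Let $g'$ be computed like $g$, after replacing $x_j$ at every worker by a fresh sample $x_j'$ with the same $\omega$. Given $\omega$, the coordinates of $x_j-\omega$ are centered, mutually independent, and independent of $g'$. Coordinate $c$ has variance and mean absolute value both equal to $1-\omega_c^2$, whose expectation is $2/3$. Thus

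$$\mathbb E\langle g',x_j-\omega\rangle=0,\qquad\mathbb E\langle g',x_j-\omega\rangle^2\le\tfrac{2d}3,\qquad\mathbb E\|x_j-\omega\|_1=\tfrac{2d}3.$$

Condition on $\omega,x_1,\dots,x_k,x_j'$ and apply (6) to $W_j$, which is bounded in absolute value by $\|x_j-\omega\|_1$. Here $P'$ is the original run and $P$ is the run with $x_j'$. Average, using concavity of the square root, and sum over $j$:

$$\sum_j\mathbb EW_j\le k\sqrt{\tfrac{16}{15}n\varepsilon^2\cdot\tfrac{2d}3}+4nk\delta\cdot\tfrac{2d}3\le\Big(\sqrt{\tfrac2{45}}+\tfrac13\Big)d<0.55\,d.$$

The second inequality uses $16k^2n\varepsilon^2\le d$ and $nk\delta\le1/8$. The two bounds contradict each other. ∎

### A.3 Case II: No Privacy

*Proof of Proposition 3.2.* Let $\beta=f/(n-f)$, and choose $x$ with $\|x\|^2=\min\{R^2,G^2/(4\beta)\}$. The first $n-f$ workers hold only zeros, and the last $f$ hold only copies of $x$. All follow the protocol.

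The first $n-f$ workers have mean $0$ and no heterogeneity. The last $n-f$ have mean $\beta x$ and satisfy Assumption 2.3, because $4\beta(1-\beta)\|x\|^2\le G^2$. Either set may be the honest one, so

$$2\varrho\ge\mathbb E\big[\|\hat\theta\|^2+\|\hat\theta-\beta x\|^2\big]\ge\beta^2\|x\|^2/2.$$

Thus $\varrho\ge\min\{\beta G^2/16,\ \beta^2R^2/4\}$, and $\beta\ge f/n$. ∎

### A.4 Case III: Adversarial Setting

*Proof of Proposition 3.3.* If $f<4n\varepsilon$, then $f^2/n^2<16\varepsilon^2\le d/n$ by (2), and Proposition 3.1 gives the claim.

Otherwise, let $k=\min\{m,\lfloor f/(4n\varepsilon)\rfloor\}\ge1$ and $\Delta=Rk/m$. It suffices to prove $\varrho\ge\Delta^2/32$. Let $\mathcal D$ consist of zeros, and obtain $\mathcal D'$ by replacing $k$ of them with copies of one vector of norm $R$. The two means are $\Delta$ apart. Apply Lemma A.2. Since $k\varepsilon\le f/(4n)\le1/8$,

$$\mathrm{TV}(P',Q)\le2nk\delta\,e^{1/8}\le\tfrac12.$$

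With $a=e^{-k\varepsilon}$, the flow $u_i=(r_i-ap_i)/(1-a)$ is a strategy, and $r_i=ap_i+(1-a)u_i$. By (3), $Q$ is therefore the law of the following experiment. Every worker holds $\mathcal D$, and each independently switches to $u_i$ with probability $1-a\le f/(4n)$. By Markov's inequality, more than $f$ workers switch with probability at most $1/4$. For each set of at most $f$ switching workers, robustness gives $\mathbb E\|\hat\theta\|^2\le\varrho$.

Let $E=\{\|\hat\theta\|\ge\Delta/2\}$. Markov's inequality now gives $Q(E)\le\frac14+4\varrho/\Delta^2$. Accuracy on $\mathcal D'$ likewise gives $P'(E)\ge1-4\varrho/\Delta^2$. Hence

$$\tfrac12\ge P'(E)-Q(E)\ge\tfrac34-8\varrho/\Delta^2,$$

so $\varrho\ge\Delta^2/32$. ∎

### A.5 Final Lower Bound

*Proof of Theorem 3.1.* Since $\varrho\le1/100\le R^2/100$, the minima in Propositions 3.1 and 3.3 must equal their second entries. Proposition 3.1 and $R\ge1$ then give $\varrho\ge d/(6400\,\varepsilon^2nm^2)$, which settles $f=0$.

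For $f\ge1$ we have $R^2\ge nG^2/(16f)\ge n/(16f)$. Propositions 3.3 and 3.2 give

$$\varrho\ge\frac1{102400}\cdot\frac fn\cdot\frac1{\varepsilon^2m^2}\qquad\text{and}\qquad\varrho\ge\frac1{64}\cdot\frac fn\cdot G^2.$$

Averaging the three bounds proves the theorem. ∎

## B Upper Bound

*Proof of Theorem 4.1.*

**Privacy.** We use three facts about Rényi DP (RDP) of order $\alpha>1$ (Mironov, 2017).

- Adding $\mathcal N(0,\sigma^2I_d)$ to a function of $\ell_2$-sensitivity $\Delta$ is $(\alpha,\alpha\Delta^2/(2\sigma^2))$-RDP.
- The second parameter adds under adaptive composition.
- $(\alpha,\rho)$-RDP implies $(\rho+\frac{\ln(1/\delta)}{\alpha-1},\delta)$-DP.

Here $\Delta=2C/m$ and $\sum_t\sigma_t^{-2}\le2/(\lambda\sigma^2)$. So each transcript is $(\alpha,\frac{\alpha\varepsilon^2}{9\ln(1/\delta)})$-RDP. Taking $\alpha=1+3\ln(1/\delta)/\varepsilon$ gives $(7\varepsilon/9,\delta)$-DP.

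**Aggregation.** Choose $I\subseteq S^*\cap\mathcal H$ of size $n-2f$. For $S\in\{S^*,\mathcal H\}$, taking $J=S\setminus I$ shows that $\|\bar y_I-\bar y_S\|\le\phi(S)/(n-2f)$. Hence

$$\|F-\bar y_{\mathcal H}\|\le\frac{2\phi(\mathcal H)}{n-2f}=O_\eta\big(\phi(\mathcal H)/n\big).$$

If $f=0$, then $\phi=0$. Otherwise, write the honest messages as $y_i=\nabla\mathcal L_i(\theta_t)+\sigma_t\xi_i$. The gradients contribute at most $\min\{\sqrt{fn}\,G,\,2fC\}$ to $\phi(\mathcal H)$, by Cauchy–Schwarz and the triangle inequality.

Each $N_J=\sum_{i\in J}(\xi_i-\bar\xi_{\mathcal H})$ is a centered Gaussian with covariance at most $fI_d$, so $\mathbb E\,e^{\|N_J\|^2/(4f)}\le2^{d/2}$. There are at most $(en/f)^f$ sets $J$, so Jensen's inequality gives $\mathbb E\max_J\|N_J\|^2\le4f(d+f\ln\frac{en}f)$. Also $\mathbb E\|\bar\xi_{\mathcal H}\|^2=d/(n-f)$. The gradient error $\zeta_t=F-\nabla\mathcal L_{\mathcal H}(\theta_t)$ therefore satisfies

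$$\mathbb E\|\zeta_t\|^2=O_\eta\left(\sigma_t^2\Big(\frac dn+\frac{f^2}{n^2}\ln\frac{en}f\Big)+\min\Big\{\frac{fG^2}n,\frac{f^2C^2}{n^2}\Big\}\right). \tag{9}$$

**Descent.** The point $\theta_{t+1}$ minimizes $M(w)=\mathcal L_{\mathcal H}(\theta_t)+\langle F,w-\theta_t\rangle+L\|w-\theta_t\|^2$ over $\Theta$. Use smoothness, convexity and the inequality $|\langle\zeta_t,u\rangle|\le\frac1{2L}\|\zeta_t\|^2+\frac L2\|u\|^2$. For every $w\in\Theta$ they give

$$\mathcal L_{\mathcal H}(\theta_{t+1})\le M(\theta_{t+1})+\frac{\|\zeta_t\|^2}{2L}\le M(w)+\frac{\|\zeta_t\|^2}{2L}\le\mathcal L_{\mathcal H}(w)+\frac{3L}2\|w-\theta_t\|^2+\frac{\|\zeta_t\|^2}L.$$

Take $w=(1-\lambda)\theta_t+\lambda\theta^*$, where $\theta^*$ minimizes $\mathcal L_{\mathcal H}$ on $\Theta$. Since $3L\lambda\le\mu(1-\lambda)$, strong convexity absorbs the quadratic term:

$$\Gamma_{t+1}\le(1-\lambda)\Gamma_t+\|\zeta_t\|^2/L.$$

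Unroll this recursion and insert (9). The weights $(1-\lambda)^{T-1-t}$ sum to at most $1/\lambda$. Since $1-\lambda\le(1-\lambda/2)^2$, we also have $\sum_t(1-\lambda)^{T-1-t}\sigma_t^2\le2\sigma^2/\lambda$. Substituting the values of $\lambda$ and $\sigma^2$ gives the stated bound. ∎
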